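# The Exact Width of Shared Representations for Generalized Metrics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how wide a shared representation must be for linear heads to reach the Bayes utility of several multioutput metrics. We consider $M$ outputs with $K$ classes each, whose class probabilities are multinomial logistic in the same $d$ features. These features suffice for accuracy, for recall-based metrics, and for all continuous monotonic binary metrics. In contrast, for $K\ge3$ and generic weights, the least width that serves Macro-$F_1$ under every input distribution is exactly $M(K-1)$, as if the outputs were unrelated. The same width is required by any neighborhood of the 0-1 loss. The lower bounds hold for all measurable encoders, and already for $d=2$, $K=3$. They follow from a rigidity theorem, which shows that a representation supporting an open set of weighted decisions locally determines the class probabilities through polynomial equations.

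## 1 Introduction

Bayes optimal classifiers for many multioutput metrics have a simple form. Wang et al. [1] show that each output can be predicted by applying a loss matrix to its own class probabilities, and that macro-averaged problems split across outputs when the classifier is unrestricted. They also point out that multitask learners do restrict the classifier, and they leave the effect of such restrictions open.

The usual restriction is a shared encoder followed by one linear head per output. Its most favorable case is when the class probabilities really come from such a model. The true encoder is then Bayes optimal for accuracy under every input distribution, however many outputs there are. This suggests the question: *if the class probabilities share a low-dimensional representation, do the Bayes classifiers for generalized metrics share one too?*

For binary outputs they do. With three or more classes we show that, generically, no sharing is possible. Listing all $M(K-1)$ class probabilities is an optimal representation, even when two real numbers determine the whole list.

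The reason is arithmetic. For accuracy, the dimension of the span of the model's weight contrasts over $\mathbb R$ is a sufficient width. For Macro-$F_1$, the dimension of their span over $\mathbb Q$ is a necessary one.

This separates the two estimation strategies discussed in [1]. The plug-in strategy applies the loss matrix after the softmax, and needs only the original $d$ features. Weighted risk minimization over linear heads, on any fixed encoder of width below $M(K-1)$, is inconsistent for Macro-$F_1$ under some input distribution.

**Main contributions:**

1. We show that, for $K\ge3$ and generic weights, the weighted losses in any neighborhood of the 0-1 loss require width exactly $M(K-1)$.
2. We obtain the same exact width for a single metric, such as macro-averaged Macro-$F_1$ or mean intersection-over-union (IoU), when the input distribution varies. Recall-based metrics require width at most $d$.
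3. We prove a rigidity theorem for feature maps that linearize an open set of half-planes. It assumes no regularity of the feature map.

### 1.1 Related Work

Weighted Bayes classifiers have been characterized for binary [2], multilabel [3], multiclass [4, 5] and multioutput [1] metrics. Diagonal weights amount to shifting the logits, as used by Menon et al. [6], and this is the idea behind our Proposition 1. Mohri and Zhong [7] optimize generalized multilabel metrics over restricted hypothesis classes. We ask how large such a class must be to lose nothing.

The convex calibration dimension of Ramaswamy and Agarwal [8] counts the scores that a consistent convex surrogate needs when the conditional distribution is arbitrary. Here the conditional distribution lies in a known $d$-dimensional family, and the constraint is linear decoding.

Our width is a multiclass, almost-everywhere form of dimension complexity, or sign-rank [9, 10]. The closest lower bound we know is due to Bun et al. [11], who show that intersections of two majorities on $n$ bits have dimension complexity $n^{\Theta(\log n)}$. Recent bounds for linear probes [12, 13] concern many concepts that vary independently. In these results the input dimension grows. In ours it is fixed, and the VC dimension of the decision regions is bounded independently of $M$ [14]. We know of no earlier bound that grows with $M$ in this setting.

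Timorin [15] studies sufficiently smooth maps of the plane that take line segments into hyperplanes, and proves their rationality apart from degenerate cases. Step 4 of our rigidity proof adapts his use of derivatives along lines and of separate rationality. The preceding steps derive the necessary smoothness from sign conditions. They are in the spirit of the regularity theory of functional equations [16].

## 2 Problem Setup and Notation

The instance space is $\mathbb R^d$ and the output space is $[K]^M$. The class probabilities follow the multinomial logistic model of the synthetic experiment in [1], with separate weights for each output:
$$\eta^m_k(x)=\mathbb P(Y_m=k\mid X=x)=\frac{\exp\langle w_{m,k},x\rangle}{\sum_{i}\exp\langle w_{m,i},x\rangle}.$$
Given $X$, the outputs may be arbitrarily correlated. The law $\mu$ of $X$ belongs to the set $\mathcal M$ of laws with a positive density. The $M(K-1)$ *contrasts* are $v_{m,j}=w_{m,j}-w_{m,K}$ for $j<K$. The corresponding *odds* are $\eta^m_j/\eta^m_K=\exp\langle v_{m,j},x\rangle$.

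**Assumption 1.** For each $m$, the vectors $v_{m,1},\dots,v_{m,K-1}$ are linearly independent.

This is the density assumption of [1], specialized to the logistic model, and it is in force throughout. It makes $\eta^m$ a continuous open map onto the interior of the simplex, under which null sets have null preimages.

**Performance Metrics.** A randomized classifier $\mathbf h$ has confusion tensor $C_{m,i,k}=\mathbb E[\eta^m_i(X)h^m_k(X)]$, where $i$ is the true class and $k$ the prediction. The feasible confusions of each output form a compact convex set [1, Lemma 1]. A multiclass metric $\psi$ gives the utilities
$$\Psi_{\rm macro}=\frac1M\sum_m\psi(\mathbf C_m),\qquad \Psi_{\rm micro}=\psi\Big(\frac1M\sum_m\mathbf C_m\Big).$$
These coincide for a weighted loss, $\psi(\mathbf C)=1-\langle\mathbf L,\mathbf C\rangle$. The Bayes utility is the supremum over all randomized classifiers, and regret is the shortfall from it.

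**Definition 1 (Encoders and Heads).** An *encoder of width $R$* is a Borel map $\phi:\mathbb R^d\to\mathbb R^R$. Write $\Phi=(1,\phi)$. A *head* is a rule $x\mapsto\arg\max_k\langle u_k,\Phi(x)\rangle$, with ties going to the smallest index.

**Definition 2 (Width).** An encoder is *adequate* for $(\Psi,\mu)$ if the supremum of $\Psi$ over classifiers with one head per output equals the Bayes utility. The *width* of a metric, or of a family of metrics, is the least width of a single encoder that is adequate for every member of the family and every $\mu\in\mathcal M$.

Adequacy is necessary for the consistency of any procedure that fits heads on $\phi$. The encoder may depend on the true weights. It is chosen before the input distribution and the member of the family, as a well-specified conditional model is. The heads may depend on everything.

**Notation.** A subset of an open set is *residual* if its complement there is meager. Residual sets are dense. We write $\Pi_V$ for the orthogonal projection onto a subspace $V$, and $S(V)$ for its unit sphere. A semialgebraic set has *complexity bounded in terms of $n$* if it is defined, with arbitrary real parameters, by a first-order formula over the ordered field $\mathbb R$ from a finite list depending only on $n$.

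## 3 Bayes Optimal Classifiers on a Shared Representation

In this section we state the width bounds. All proofs are in the Appendix.

### 3.1 Properties of Adequate Encoders

For $a\in(0,\infty)^K$ and $b\in\mathbb R^K$, consider the rule
$$g^m_{a,b}(x)=\arg\max_k\;\big(a_k\eta^m_k(x)+b_k\big).$$
It is the weighted classifier for the loss matrix $\mathbf L(a,b)$ with zero diagonal and off-diagonal entries $L_{ik}=a_i+b_i-b_k$. The choice $(a,b)=(\mathbf 1,0)$ gives the 0-1 loss. Let $\mathcal S_m(\phi)$ be the set of $(a,b)$ for which $g^m_{a,b}$ is a limit in probability of heads on $\phi$.

**Lemma 1.** *The set $\mathcal S_m(\phi)$ does not depend on $\mu\in\mathcal M$, and it is closed in $(0,\infty)^K\times\mathbb R^K$. It contains $(a,b)$ whenever, for some $\mu\in\mathcal M$, heads achieve arbitrarily small $\mathbf L(a,b)$-regret on output $m$.*

**Theorem 1 (Narrow encoders force algebraic dependence).** *Let $K\ge3$. There is an integer $D=D(M,K)$ with the following property. Suppose $\phi$ has width $R<M(K-1)$ and every $\mathcal S_m(\phi)$ contains a neighborhood of $(\mathbf 1,0)$. Then any $R+1$ of the odds satisfy a nonzero polynomial equation of degree at most $D$ on a nonempty open set. Consequently, the corresponding contrasts satisfy a nontrivial linear relation with integer coefficients in $[-D,D]$.*

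Call the weights *generic* if the $M(K-1)$ contrasts satisfy no such relation. This excludes only finitely many proper linear subspaces. For every $d\ge K-1$, the generic weights satisfying Assumption 1 therefore form an open set of full measure. In particular, they include weights with rational entries.

### 3.2 Weighted Losses

**Theorem 2 (Width of weighted losses).** *Let $K\ge3$ and let the weights be generic. For every $\delta>0$, the family of zero-diagonal loss matrices within $\delta$ of the 0-1 loss, entrywise, has width exactly $M(K-1)$. The lower bound holds even for one fixed $\mu\in\mathcal M$.*

At $\delta=0$ the width is at most $d$. For $K=3$ and $d=2$, an arbitrarily small uncertainty about the costs thus raises the width from at most $2$ to $2M$.

For arbitrary weights, the same proof gives the lower bound $\dim_{\mathbb Q}\operatorname{span}_{\mathbb Q}\{v_{m,j}\}$. Some arithmetic condition is unavoidable. If all outputs take their weight vectors from a common list $w_1,\dots,w_n$, then the $n-1$ features $\exp\langle w_i-w_n,x\rangle$ realize every weighted classifier, even for $M=\binom nK$ distinct outputs.

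### 3.3 Averaged Multioutput Metrics and their Widths

Call $\psi$ *recall-based* if, for fixed positive row sums, it is a continuous nondecreasing function of the diagonal of $\mathbf C$. When $K=2$, every continuous monotonic metric is recall-based.

**Proposition 1 (Recall-based metrics).** *A micro- or macro-averaged recall-based metric has width at most $d$. The encoder $\phi(x)=x$ is adequate for all of them.*

The situation changes when precision matters as well as recall.

**Definition 3 (Overlap Metrics).** Let $s_k=\sum_i(C_{ik}+C_{ki})$ and $t_k=C_{kk}/s_k$. An *overlap metric* is $\psi(\mathbf C)=\frac1K\sum_k\omega(t_k)$, where $\omega$ is continuously differentiable near $[0,\frac12]$ and $\omega'>0$.

Macro-$F_1$ is the case $\omega(t)=2t$. Mean IoU is the case $\omega(t)=t/(1-t)$.

**Theorem 3 (Width of Macro-$F_1$).** *Let $K\ge3$ and let the weights be generic. Every macro-averaged overlap metric has width exactly $M(K-1)$. Each narrower encoder is inadequate for some input distribution that is a mixture of $K$ Gaussians.*

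Again the rational dimension of the contrasts is a lower bound for arbitrary weights. Table 1 summarizes the results.

**Table 1.** Widths for generic weights.

| Metrics | Classes | Width |
|---|---|---|
| Continuous monotonic metrics | $K=2$ | at most $d$ |
| Accuracy, class-weighted accuracy, Min-max, G-mean | any $K$ | at most $d$ |
| A neighborhood of the 0-1 loss | $K\ge3$ | exactly $M(K-1)$ |
| Macro-$F_1$ or mean IoU, macro-averaged | $K\ge3$ | exactly $M(K-1)$ |

### 3.4 Approximate Optimality

The preceding results concern consistency, which requires zero approximation error. Sharing becomes possible again if a fixed error is tolerated.

**Proposition 2.** *Suppose all $\|w_{m,k}\|\le\beta$, and let $\phi$ list the monomials of degrees $1,\dots,n$. For every $\mathbf L\in[0,1]^{K\times K}$, there are heads on $\phi$ with regret at most $2^{-n-1}\,\mathbb E\,e^{4\beta\|X\|}$.*

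For standard Gaussian inputs and fixed $d$ and $\beta$, regret $\epsilon$ therefore needs only width $O(\log^d(1/\epsilon))$, whatever the value of $M$.

## 4 A Rigidity Theorem for Half-Planes

Theorem 1 rests on a statement in plane geometry. For $z,y\in\mathbb R^2$, let
$$f(z,y)=z_2+y_2-z_1y_1 .$$
We regard $y$ as the line $\{z:f(z,y)=0\}$, of slope $y_1$, and write $z\sim y$ when $z$ lies on it. This relation is symmetric in $z$ and $y$. Two open sets $\Omega,\Lambda\subset\mathbb R^2$ are *incident* if $z\sim y$ for some $z\in\Omega$ and $y\in\Lambda$.

**Theorem 4 (Rigidity).** *Let $E\subset\mathbb R^n$ be a subspace, let $\Gamma\subset\mathbb R^2\times E$ be any set, and let $\Omega,\Lambda$ be incident open sets. Suppose that for each $y\in\Lambda$ there is $u\in S(E)$ with*
$$f(z,y)\,\langle p,u\rangle\ge0\qquad\text{for all }(z,p)\in\Gamma. \tag{1}$$
*Then there are a nonzero subspace $H\subset E$, a nonempty open set $\Omega'\subset\Omega$, a residual set $\Omega^*\subset\Omega'$, and a semialgebraic set $T\subset\Omega'\times S(H)$ of complexity bounded in terms of $n$, such that:*

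1. *For each $p\in S(H)$, only finitely many $z$ satisfy $(z,p)\in T$.*
2. *$T$ contains every point $(z,p)$ with $z\in\Omega^*$ of the set*
$$\overline\Gamma=\operatorname{cl}\big\{(z,\Pi_Hq/\|\Pi_Hq\|):(z,q)\in\Gamma,\ \Pi_Hq\neq0\big\}.$$

Here $\Gamma$ plays the role of the graph of a feature map. The theorem says that if linear heads cut out an open set of half-planes, then locally the direction of the feature vector determines the point algebraically, up to finitely many choices.

We apply it with $z=(\eta^m_j,\eta^m_K)$, which ranges over an open subset of the plane exactly when $K\ge3$. An encoder of width $R$ has an $R$-dimensional set of directions. It can therefore determine, in this algebraic sense, at most $R$ algebraically independent odds.

## 5 Conclusion

We have determined the exact width of a shared representation for Macro-$F_1$, for mean IoU, and for weighted losses near accuracy. With three or more classes and generic weights, a shared logistic structure saves no coordinates when the heads are linear.

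Our lower bounds concern encoders fixed before the input distribution or the costs are known. They give positive regret for each narrow encoder, but no bound on that regret uniform over encoders. The widths of the Ordinal and Micro-$F_1$ metrics of [1], and of micro-averaged Macro-$F_1$, remain open.

## Appendix A. Proof of Theorem 4

We use the following standard results.

- **(F1)** [17] A map from an open subset of $\mathbb R^2$ to the nonempty closed subsets of a compact metric space, with closed graph, is lower semicontinuous at a residual set of points.
- **(F2)** [18, Ch. 15] If a set is residual in a rectangle $I\times I'$, then its section over $\theta$ is residual in $I'$ for a residual set of $\theta\in I$.
- **(F3)** [19, §II.5] If $g$ has compact support and lies in the Sobolev space $\mathsf H^s(\mathbb R^2)$, $s\ge0$, then its Radon transform $y\mapsto\int g(t,y_1t-y_2)\,dt$ lies in $\mathsf H^{s+1/2}_{\rm loc}(\mathbb R^2)$, jointly in both variables.
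- **(F4)** [20, Ch. 13] For $s\ge0$, a smooth function of a continuous vector-valued $\mathsf H^s_{\rm loc}$ map is in $\mathsf H^s_{\rm loc}$.
- **(F5)** [21] First-order formulas over $\mathbb R$ admit quantifier elimination. The dimension of a semialgebraic set is unchanged by closure, does not increase under semialgebraic maps, and is preserved by such maps with finite fibers. An infinite semialgebraic set contains a smooth arc.

A set-valued map $U$ is *lower semicontinuous* (lsc) at $z$ if, whenever $z_i\to z$, each element of $U(z)$ is a limit of elements of $U(z_i)$. Approximating a basis gives the following fact.

- **(F6)** An lsc field of subspaces has maximal dimension on a nonempty relatively open subset of its domain. It is continuous there, and so is its orthogonal complement.

Write $y^\theta(z)=(\theta,\theta z_1-z_2)$ for the line of slope $\theta$ through $z$. We will repeatedly shrink $\Omega$ and $\Lambda$, always keeping them open and incident.

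**Step 0: Choice of $H$.** Discard from $\Lambda$ the lines that miss $\Omega$. For a subspace $H\subset E$, let $\Lambda_H$ be the set of $y\in\Lambda$ for which (1) holds with some $u\in S(H)$. By compactness of the sphere, $\Lambda_H$ is closed in $\Lambda$. Choose $H$ of least dimension such that $\Lambda_H$ has nonempty interior, and replace $\Lambda$ by that interior. Then $H\ne0$. All orthogonal complements below are taken in $H$.

Let $B(y)$ be the set of $u\in S(H)$ satisfying (1). It is nonempty, and $B$ has closed graph. Each $u\in B(y)$ also satisfies (1) on $\overline\Gamma$.

**Step 1: Continuous fields.** By (F1), $B$ is lsc at the points of a residual set $\Lambda^*$. We claim that
$$p\perp B(y)\quad\text{whenever }(z,p)\in\overline\Gamma,\ y\in\Lambda^*,\ z\sim y. \tag{2}$$
Indeed, each $u\in B(y)$ is a limit of vectors $u_i^\pm\in B(y\pm(0,1/i))$. Inequality (1) gives $\pm\langle p,u_i^\pm\rangle\ge0$, so $\langle p,u\rangle=0$.

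Shrink around an incident pair so that $\Lambda=I\times I'$ is a rectangle and $y^\theta(z)\in\Lambda$ for all $\theta\in I$ and $z\in\Omega$. Let $\Theta\subset I$ be the residual set of slopes that (F2) provides for $\Lambda^*$. For finite $F\subset\Theta$, put
$$\Omega_F=\{z\in\Omega: y^\theta(z)\in\Lambda^*\text{ for all }\theta\in F\},\qquad U_F(z)=\operatorname{span}\bigcup_{\theta\in F}B(y^\theta(z)).$$
The set $\Omega_F$ is residual in $\Omega$. It is also residual in the intersection of $\Omega$ with *every* line $y$ whose slope is not in $F$, because each $\theta z_1-z_2$ is an affine coordinate on that line. The field $U_F$ is lsc on $\Omega_F$.

Choose $F$ and a point of $\Omega_F$ that together maximize $\dim U_F$. Shrink $\Omega$ around this point so that, by (F6), the dimension is maximal throughout $\Omega_F$ and $V_0=U_F^\perp$ is continuous there. By (2), $V_0(z)$ contains every $p$ with $(z,p)\in\overline\Gamma$. Adding a slope to $F$ cannot increase the dimension, so
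$$V_0(z)\perp B(y)\quad\text{whenever } z\in\Omega_F,\ y\in\Lambda^*,\ y_1\in\Theta,\ z\sim y. \tag{3}$$

On the open set of lines $y\in\Lambda$ that meet $\Omega$ and have slope outside $F$, consider the field
$$y\longmapsto\sum_{z\in\Omega_F,\ z\sim y}V_0(z).$$
It is lsc. Indeed, if $y_i\to y$, then each $z$ in the sum is a limit of points of $\Omega_F$ on the lines $y_i$, and $V_0$ is continuous on $\Omega_F$. Replace $\Lambda$ by the open set given by (F6), and let $W(y)$ be the orthogonal complement of the sum. By (3), $W(y)\supset B(y)$ for a residual set of $y$.

Likewise, the field $z\mapsto\sum_{y\in\Lambda,\,y\sim z}W(y)$ is lsc on the open set of points of $\Omega$ that lie on a line of $\Lambda$. Replace $\Omega$ by the open set given by (F6), and let $V(z)$ be the orthogonal complement. Then $V(z)\supset V_0(z)$ on $\Omega_F$.

We have obtained incident open sets $\Omega,\Lambda$ carrying continuous fields $V,W$ of constant dimension, such that:

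- (a) $V(z)\perp W(y)$ whenever $z\sim y$;
- (b) for a residual set of $z$, $V(z)$ contains every $p$ with $(z,p)\in\overline\Gamma$;
- (c) for a residual set of $y$, $W(y)\supset B(y)$.

**Step 2: A maximal pair.** Among all such quadruples with domains inside the present ones, choose one that maximizes $\dim V+\dim W$. Properties (b) and (c) survive shrinking the domains and enlarging the fields. Hence neither field can be enlarged, subject to continuity and (a), on any smaller pair of incident open sets.

In particular, suppose an open set $\Omega_1\subset\Omega$ is incident to $\Lambda$. Applying (F6) to the sum below, and then maximality, shows that
$$\sum_{z\in\Omega_1,\ z\sim y}V(z)=W(y)^\perp \tag{4}$$
on a nonempty open set of lines $y\in\Lambda$ meeting $\Omega_1$. The same holds with points and lines exchanged.

**Step 3: Smoothness.** Suppose $\Pi_V\in\mathsf H^s_{\rm loc}(\Omega)$. This holds for $s=0$ by continuity. Take a nonnegative $\chi\in C_c^\infty(\Omega)$ such that $\Omega_1=\{\chi>0\}$ is incident to $\Lambda$. Define the operator on $H$
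$$Q(y)=\int(\chi\,\Pi_V)(t,\,y_1t-y_2)\,dt .$$
The map $Q$ is continuous, and it lies in $\mathsf H^{s+1/2}_{\rm loc}$ by (F3). The integrand is continuous and positive semidefinite, so the range of $Q(y)$ is the left side of (4). Thus $\ker Q(y)=W(y)$ near some line $y^0$ meeting $\Omega_1$.

Near $y^0$ the rank of $Q$ is constant, so its nonzero eigenvalues stay above some $c>0$. The spectral projection onto eigenvalues below $c/2$ is a smooth function of a symmetric operator near $Q(y^0)$, and it sends $Q(y)$ to $\Pi_{W(y)}$. By (F4), after shrinking $\Lambda$, we have $\Pi_W\in\mathsf H^{s+1/2}_{\rm loc}(\Lambda)$.

Exchange points and lines and repeat. After finitely many rounds, Sobolev embedding gives $\Pi_W\in C^{n+1}(\Lambda)$.

**Step 4: Algebraicity.** For $z\in\Omega$ with $y^\theta(z)\in\Lambda$, let $J_k(z,\theta)$ be the span of the columns of the matrices
$$\frac{d^j}{d\theta^j}\,\Pi_{W(y^\theta(z))}=\big[(\partial_{y_1}+z_1\partial_{y_2})^j\,\Pi_W\big](y^\theta(z)),\qquad 0\le j\le k. \tag{5}$$
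By repeated use of (F6), there is an open box $\Omega_1\times I_1$ on which $J_0,\dots,J_{n+1}$ all have constant dimension. These subspaces are nested, so $J_k=J_{k+1}$ for some $k\le n$.

A local basis $\mathbf N(\theta)$ of $J_k$, chosen among the columns in (5), then satisfies $\mathbf N'=\mathbf N\mathbf A$ for a continuous matrix $\mathbf A(\theta)$. By uniqueness for linear differential equations, a vector orthogonal to $\mathbf N$ at one value of $\theta$ stays orthogonal to it. So $J_k(z,\theta)=J(z)$ does not depend on $\theta\in I_1$.

The continuous field $J(z)$ contains $W(y^\theta(z))$ for all $\theta\in I_1$. It is orthogonal to $V(z)$, as one sees by differentiating (a). Maximality, applied on $\Omega_1$ and the open set $\Lambda_1=\{y^\theta(z):z\in\Omega_1,\theta\in I_1\}$, now gives $V=J^\perp$ on $\Omega_1$.

Fix a line $y\in\Lambda_1$ and move $z$ along it. By the right side of (5), $J(z)$ is spanned by vectors that are polynomials in $z_1$ of degree at most $n$. Choose among them a matrix $\mathbf N$ whose columns form a basis at one point. Then $\Pi_J=\mathbf N(\mathbf N^\top\mathbf N)^{-1}\mathbf N^\top$ at all but finitely many points of the segment. By continuity, each entry of $\Pi_V$ is rational along the whole segment, with numerator and denominator of degree at most $e=2n^2$.

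Choose affine coordinates $(\sigma,\tau)$ whose axes have two distinct slopes in $I_1$. Let $\Omega'\subset\Omega_1$ be an open coordinate rectangle. Each entry $\xi(\sigma,\tau)$ of $\Pi_V$ is continuous, and rational of degree at most $e$ in each variable separately.

Fix distinct values $\sigma_0,\dots,\sigma_{2e}$ in the range of $\sigma$. Two rational functions of degree at most $e$ that agree at these points coincide. Therefore $\xi(\sigma,\tau)=c$ if and only if some rational function of degree at most $e$ takes the value $\xi(\sigma_i,\tau)$ at every $\sigma_i$ and the value $c$ at $\sigma$. Each $\xi(\sigma_i,\cdot)$ is itself rational of degree at most $e$, so this is a first-order condition of size bounded in terms of $n$. It follows that
$$T=\{(z,p)\in\Omega'\times S(H):p\in V(z)\}$$
is semialgebraic of bounded complexity. Property (b) gives the second assertion of the theorem.

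**Step 5: Finite fibers.** Suppose that for some $p\in S(H)$ the set $\{z:(z,p)\in T\}$ is infinite. By (F5) it contains a smooth arc. Choose a line with slope in $I_1$ that crosses the arc transversally. Every nearby line $y$ also meets the arc, so $W(y)\perp p$ by (a).

By (c), $B(y)\subset p^\perp$ for a dense set of these lines. The closed set $\Lambda_{p^\perp}$ of Step 0 then has nonempty interior. This contradicts the minimality of $H$. ∎

## Appendix B. Proofs for Adequate Encoders

### B.1 Proof of Lemma 1

Laws in $\mathcal M$ are mutually absolutely continuous, so they define the same convergence in probability. The difference of two scores $a_k\eta_k+b_k$ is a nonconstant affine function on the simplex. By Assumption 1, the gap $\Delta(x)$ between the two largest scores is thus positive almost everywhere.

It follows that $g^m_{a',b'}\to g^m_{a,b}$ almost everywhere as $(a',b')\to(a,b)$, which proves closedness. A head with regret $r$ disagrees with $g^m_{a,b}$ with probability at most $\mu(\Delta\le\epsilon)+r/\epsilon$, for every $\epsilon>0$. This proves the last claim. ∎

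### B.2 Proof of Theorem 1

**Reduction to half-planes.** Choose $\delta\in(0,1)$ so that every $\mathcal S_m(\phi)$ contains all $(a,b)$ with $\|a-\mathbf 1\|_\infty\le\delta$ and $\|b\|_\infty\le\delta$. Let $X_0$ be an open ball about the origin on which $|\eta^m_k-1/K|<\delta/4$ for all $m,k$. Put
$$\Lambda=\{y:|y_1-1|<\delta,\ |y_2|<\delta/2\}.$$

For each index $c=(m,j)$ with $j<K$, let $\zeta_c=(\eta^m_j,\eta^m_K)$. Since $K\ge3$, this is a continuous open map into $\mathbb R^2$. Every $z\in\zeta_c(X_0)$ lies on the line $(1,z_1-z_2)\in\Lambda$.

Given $y\in\Lambda$, assign the score $y_1\eta^m_j$ to class $j$, the score $\eta^m_K+y_2$ to class $K$, and the score $\eta^m_i-\delta$ to every other class $i$. On $X_0$, class $K$ beats all of those other classes. The resulting rule therefore predicts $K$ where $f(\zeta_c(x),y)>0$ and predicts $j$ where $f(\zeta_c(x),y)<0$. By the choice of $\delta$, it is a limit of heads.

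**A minimal subspace.** For a subspace $E\subset\mathbb R^{R+1}$, let $X_E$ be the set of points of $X_0$ whose every neighborhood meets $\{\Phi\in E\}$ in positive measure. This set is closed in $X_0$. Choose $E$ of least dimension such that $X_E$ contains a nonempty open set $X_1$. The set $A=\{x\in X_1:\Phi(x)\in E\}$ then has positive measure in every nonempty open subset of $X_1$.

Let $\Lambda_c$ be the open set of lines in $\Lambda$ that meet $\zeta_c(X_1)$. Fix $y\in\Lambda_c$, and take heads converging almost everywhere to the rule above. For the $i$th head, let $u^i=\Pi_E(u_K-u_j)$. At a point $x\in A$, predicting $K$ implies $\langle\Phi(x),u^i\rangle>0$, and predicting $j$ implies $\langle\Phi(x),u^i\rangle\le0$.

The limiting rule predicts $K$ on a subset of $A$ of positive measure, so $u^i\ne0$ for large $i$. Any limit point $u\in S(E)$ of $u^i/\|u^i\|$ satisfies
$$f(\zeta_c(x),y)\,\langle\Phi(x),u\rangle\ge0 \tag{6}$$
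for almost every $x\in A$.

Do this for every $c$ and a countable dense set of lines in $\Lambda_c$, and delete the exceptional null sets from $A$. By compactness of $S(E)$, every $y\in\Lambda_c$ now has a vector $u\in S(E)$ for which (6) holds at all $x\in A$.

**Applying rigidity.** Start with $X'=X_1$ and treat the indices $c$ in turn. Apply Theorem 4 to
$$\Gamma_c=\{(\zeta_c(x),\Phi(x)):x\in A\}$$
with the incident open sets $\zeta_c(X')$ and $\Lambda_c$. This gives $H_c$, $\Omega'_c$, $\Omega^*_c$ and $T_c$. Then replace $X'$ by the nonempty open set $X'\cap\zeta_c^{-1}(\Omega'_c)$.

At the end, $X^*=X'\cap\bigcap_c\zeta_c^{-1}(\Omega_c^*)$ is residual in $X'$, because the maps $\zeta_c$ are continuous and open.

The kernel of $\Pi_{H_c}$ in $E$ is a proper subspace $E_c$ of $E$. By minimality, each $X_{E_c}$ is nowhere dense. Hence the set
$$A'=\{x\in A\cap X':\Pi_{H_c}\Phi(x)\ne0\text{ for all }c\}$$
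is dense in $X'$.

**Counting dimensions.** Define
$$Z=\operatorname{cl}\Big\{\big(\Pi_{H_c}q/\|\Pi_{H_c}q\|\big)_c: q\in S(E),\ \Pi_{H_c}q\neq0\text{ for all }c\Big\},$$
$$Y=\big\{(z_c)_c:\text{ some }(p_c)_c\in Z\text{ has }(z_c,p_c)\in T_c\text{ for all }c\big\}.$$
Since $\dim S(E)\le R$, (F5) gives $\dim Z\le R$. Each $T_c$ has finite fibers over $S(H_c)$, so $\dim Y\le R$ as well.

Let $x\in X^*$. Approach $x$ by points of $A'$, and pass to a subsequence along which the normalized projections of $\Phi$ converge in the compact set $Z$. The second assertion of Theorem 4 then shows that $(\zeta_c(x))_c\in Y$.

Choose any $R+1$ indices, and map $Y$ to $\mathbb R^{R+1}$ by the corresponding ratios $z_{c,1}/z_{c,2}$. The image has dimension at most $R$, so its interior is empty. By quantifier elimination, it is described by sign conditions on polynomials whose number and degrees are bounded in terms of $M$ and $K$.

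At each point of the image, one of these polynomials that is not identically zero must vanish, since otherwise the point would be interior. Their product is a nonzero polynomial $\sum_\nu\lambda_\nu r^\nu$, of degree at most some $D(M,K)$, that vanishes on the image. It vanishes at the chosen odds on $X^*$, and by continuity on all of $X'$. That is,
$$\sum_\nu\lambda_\nu\exp\Big\langle\sum_c\nu_cv_c,\ x\Big\rangle=0\qquad(x\in X').$$
Exponentials with distinct frequencies are linearly independent on every open set. So two distinct multi-indices $\nu,\nu'$ have the same frequency. Then $\sum_c(\nu_c-\nu'_c)v_c=0$ is the required relation. ∎

## Appendix C. Proofs for Specific Metrics

### C.1 Proof of Theorem 2

Every weighted classifier is a head on the encoder $(\eta^m_j)_{m\le M,\,j<K}$. This gives the upper bound.

Conversely, let $\phi$ be adequate for the family under some $\mu\in\mathcal M$. The family contains $\mathbf L(a,b)$ for all $(a,b)$ near $(\mathbf 1,0)$. The total regret is an average of nonnegative per-output regrets, so each of these can be made arbitrarily small. By Lemma 1, every $\mathcal S_m(\phi)$ contains a neighborhood of $(\mathbf 1,0)$. Theorem 1 and genericity give $R\ge M(K-1)$. ∎

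### C.2 Proof of Proposition 1

Take a Bayes classifier. Replace the diagonal of each output's confusion matrix by a Pareto-maximal feasible diagonal that dominates it. This does not decrease the utility under either averaging.

The feasible diagonals of output $m$ form a compact convex set. A Pareto-maximal one therefore maximizes $\sum_ka_kC_{m,k,k}$ for some $a\ge0$ with $a\ne0$. The maximizing classifier is $\arg\max_ka_k\eta_k^m$, which is unique almost everywhere. It is the almost-everywhere limit, as $i\to\infty$, of the heads
$$x\mapsto\arg\max_k\big(\langle w_{m,k},x\rangle+\log(a_k+1/i)\big).$$
Continuity of the metric completes the proof. ∎

### C.3 Proof of Theorem 3

For a nonnegative matrix $\mathbf C$ with positive row sums, put
$$a_k(\mathbf C)=\omega'(t_k)/s_k,\qquad b_k(\mathbf C)=-t_k\,a_k(\mathbf C).$$
Differentiation gives
$$K\,\frac{\partial\psi}{\partial C_{ik}}=a_k\mathbb 1[i=k]+b_k+b_i. \tag{7}$$
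A maximizer $\mathbf C$ of $\psi$ over the convex feasible set also maximizes $\langle\nabla\psi(\mathbf C),\cdot\rangle$ there. Row sums are fixed on that set, so by (7) it minimizes the loss $\mathbf L(a(\mathbf C),b(\mathbf C))$. By the positivity of the gap in B.1, it is the confusion matrix of $g^m_{a(\mathbf C),b(\mathbf C)}$. The encoder of C.1 is thus adequate, which proves the upper bound.

For the lower bound, suppose $\phi$ is adequate for every mixture $\mu$ of $K$ nondegenerate Gaussians, and fix $m$. The macro-average splits across outputs. So for each such $\mu$ there are heads whose confusion matrices on output $m$ converge to a maximizer $\mathbf C^\mu$. Their $\mathbf L(a(\mathbf C^\mu),b(\mathbf C^\mu))$-regret tends to zero, and Lemma 1 gives
$$\big(a(\mathbf C^\mu),b(\mathbf C^\mu)\big)\in\mathcal S_m(\phi). \tag{8}$$

**An open set of optimal confusions.** Let $\mathbf C^0$ be a matrix close to $\mathbf I/K$, with positive entries summing to one. Since $\eta^m$ maps onto the open simplex, column $k$ of $\mathbf C^0$ equals $q_k\eta^m(x_k)$ for some $q_k>0$ and distinct points $x_k$. Under $\mu^0=\sum_kq_k\delta_{x_k}$, the feasible confusions are the matrices $\mathbf C^0\mathbf G$ with $\mathbf G$ row-stochastic.

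We claim that $\mathbf G=\mathbf I$ is the unique maximizer of $\psi(\mathbf C^0\mathbf G)$ when $\mathbf C^0$ is close enough to $\mathbf I/K$. Parametrize $\mathbf G$ by its off-diagonal entries. At $(\mathbf C^0,\mathbf G)=(\mathbf I/K,\mathbf I)$, equation (7) shows that every partial derivative equals $-a_1/K^2<0$. These derivatives remain negative for $\mathbf C^0$ near $\mathbf I/K$ and $\mathbf G$ in a fixed convex neighborhood of $\mathbf I$. Outside that neighborhood, $\psi(\mathbf G/K)$ falls short of $\psi(\mathbf I/K)=\omega(\frac12)$ by a fixed amount, because only diagonal matrices have all $t_k=\frac12$. A gap persists for nearby $\mathbf C^0$, which proves the claim.

Let $\mu^i$ be the convolution of $\mu^0$ with $\mathcal N(0,\mathbf I/i)$. The support function of the feasible set is $\mathbf A\mapsto\mathbb E\max_k\sum_jA_{jk}\eta^m_j(X)$. Its integrand is bounded and continuous, so these functions converge as $i\to\infty$. The feasible sets therefore converge in Hausdorff distance, and uniqueness of the maximizer gives $\mathbf C^{\mu^i}\to\mathbf C^0$. By (8) and Lemma 1,
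$$\big(a(\mathbf C^0),b(\mathbf C^0)\big)\in\mathcal S_m(\phi).$$

**An open set of rules.** Scaling $\mathbf C^0$ by $\lambda>0$ divides $(a,b)$ by $\lambda$ and leaves the rule unchanged. So the last inclusion holds on an open cone of positive matrices. This cone contains $\mathbf I+\epsilon\mathbf 1\mathbf 1^\top$ for small $\epsilon>0$.

The linear map $\mathbf C\mapsto(s,\operatorname{diag}\mathbf C)$ is onto $\mathbb R^{2K}$. Indeed, the off-diagonal entries contribute the vectors $e_i+e_k$, $i\neq k$, to $s$, and these span $\mathbb R^K$ when $K\ge3$. The map $(s,\operatorname{diag}\mathbf C)\mapsto(a,b)$ is a homeomorphism between open sets, with inverse given by $t_k=-b_k/a_k$ and $s_k=\omega'(t_k)/a_k$.

Hence $\mathcal S_m(\phi)$ contains a neighborhood of the image of $\mathbf I+\epsilon\mathbf 1\mathbf 1^\top$, which has the form $(\alpha\mathbf 1,\gamma\mathbf 1)$ with $\alpha>0$. Subtracting $\gamma$ from all scores and dividing them by $\alpha$ changes no rule. So $\mathcal S_m(\phi)$ contains a neighborhood of $(\mathbf 1,0)$. This holds for every $m$, and Theorem 1 gives $R\ge M(K-1)$. ∎

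### C.4 Proof of Proposition 2

Fix $m$. Let $\tau_i(x)$ be the degree-$n$ Taylor polynomial of $\exp\langle w_{m,i},x\rangle$. The rule $\arg\min_k\sum_iL_{ik}\tau_i(x)$ is a head on $\phi$.

Put $\rho=\beta\|x\|$, and let $\Sigma=\sum_i\exp\langle w_{m,i},x\rangle\ge Ke^{-\rho}$. The head is the plug-in rule for the vector $\tau/\Sigma$. Since $|L_{ik}-L_{ik'}|\le1$, its conditional regret at $x$ is at most
$$\|\eta^m(x)-\tau(x)/\Sigma\|_1\le e^{2\rho}\frac{\rho^{n+1}}{(n+1)!}\le2^{-n-1}e^{4\rho}.$$
Taking expectations and averaging over the outputs proves the claim. ∎
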